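\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\R_{\ge 0}}
\newcommand{\yr}{y_{\rm ref}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Funnel control with input filter for mechanical systems with impacts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study funnel control of unknown, fully actuated Lagrangian systems that collide with unknown obstacles. Friction, moving obstacles, simultaneous impacts and accumulations of impacts are allowed, provided that the contact forces lie in pointed cones and supply a bounded amount of energy per unit of impulse. We give a filter-based controller that needs no derivatives, no model and no impact detection. It measures the position error and, if the actuator has dynamics of its own, of any known order, the actuator force. Suppose that no contact force can balance a pull towards the reference on the funnel boundary. Then the error of every solution stays uniformly inside the funnel and the actuator force is bounded. The velocity and all other states are bounded if the plant is damped and the contact is dissipative, or if the initial gain is large. For smooth frictionless obstacles at rest, global solutions exist under this geometric condition, and the condition is exact. Every open family of funnels that violates it contains one for which no locally Lipschitz controller succeeds from all initial times and positions, even if the model and the velocity are available.
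\end{abstract}

\end{frontmatter}

\section{Introduction}

A tracking controller must often keep the error within given bounds at all times, although little is known about the plant. Funnel control~\cite{IRS02} does this with a gain that grows as the error approaches the boundary of a performance funnel, see the survey~\cite{Survey}. Prescribed performance control~\cite{BR14} pursues the same goal by a transformation of the error.

When the relative degree exceeds one, the standard designs~\cite{BR14,BIR21} feed back further states or derivatives of the output. These can be avoided by filters~\cite{IRT07} or pre-compensators~\cite{Lanza22}. For Euler--Lagrange systems in free motion, recent designs replace the velocity by means of an artificial delay~\cite{PJ26} or a prescribed performance differentiator~\cite{GPKBV26}. Schaa and Berger~\cite{SB26} showed that, for systems with constant input gain and linear dependence on the output derivatives up to bounded terms, a chain of filters driven by the input suffices at every relative degree.

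Our starting point is a feature of the theorem in~\cite{SB26}: the controller differentiates nothing, and the reference need only be Lipschitz continuous, whatever the relative degree. This is exactly the regularity of a body that hits a rigid obstacle. Derivative-based funnel controllers are unsuitable for such motions. They confine a combination of the error and its derivative to a second funnel and are undefined outside it, so one hard impact ends the solution. The argument of~\cite{SB26} does not apply either. It rests on an a priori bound for the mismatch between velocity and filter state, and contact adds to this mismatch impulses that depend on the control.

Tracking through impacts is known to be difficult, because plant and reference do not jump at the same time. Existing approaches include switching controllers for complementarity Lagrangian systems~\cite{BNO97,MB10}, mirrored references in polyhedral billiards~\cite{FTZ13}, and error functions adapted to the jump map~\cite{BWHN13}. They use a model of the plant and of the constraint. Prescribed performance has been achieved for a robot that stays in compliant contact~\cite{BDR12}. We know of no result that guarantees prescribed error bounds when the inertia, the obstacles and the impact law are all unknown.

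In this paper we prove such a result and determine its geometric limit.
\begin{itemize}
\item Theorem~\ref{thm:main} treats fully actuated Lagrangian systems whose contact forces lie in pointed cones and obey an energy inequality. Under a transversality condition between obstacles and funnel boundary, one derivative-free controller keeps every solution uniformly inside the funnel with a bounded actuator force. Actuator dynamics of any known order are allowed if their force is measured. Boundedness of all states needs a damped plant with dissipative contact, or a large initial gain.
\item Theorem~\ref{thm:char} treats frictionless obstacles at rest. It provides global solutions and, for $C^2$ obstacles, characterizes the open families of funnels in which a locally Lipschitz controller can succeed from all initial times and positions. They are those that satisfy the transversality condition. In this sense, knowledge of the plant, the obstacles and the velocity does not help.
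\item For a frictionless convex workspace at rest with nonempty interior, the controller succeeds as soon as the funnel meets the workspace with a uniform margin, which is clearly necessary (Corollary~\ref{cor:reach}).
\end{itemize}

Several tools are taken from earlier work. The control of the actuator is that of~\cite{SB26}. Damping through a filtered position is classical in robotics~\cite{BN93}, and a dynamic gain was combined with passivity for position funnels in~\cite{HR26}, using the velocity. Pointed cones are the usual means of bounding contact impulses~\cite{Stewart00}. The construction of elastic solutions by penalization goes back to Schatzman~\cite{Schatzman78}, and topological obstructions to continuous feedback among obstacles are familiar from navigation~\cite{KR90}. The new step is a pair of momentum estimates that bound the contact impulses by the kinetic energy and the kinetic energy by a small multiple of these impulses. The small factor comes from a funnel for the filter error, as used in~\cite{SB26}, whose effective width is adapted.

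Section~2 describes the systems and the objective, and Section~3 contains the controller and the main theorem. Section~4 is devoted to existence and necessity. Examples follow in Section~5 and conclusions in Section~6.

\subsection{Notation}
We write $\Rp=[0,\infty)$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. $W^{1,\infty}$ is the space of bounded Lipschitz functions. For an $\R^n$-valued measure $\lambda$, the variation measure is $|\lambda|$ and $d\lambda/d|\lambda|$ is the density with respect to it. For a right-continuous function $p$ of locally bounded variation, $dp$ is its Stieltjes measure. Inequalities between differentials are inequalities between measures. If $X$ is locally absolutely continuous, then $d\langle p,X\rangle=\langle X,dp\rangle+\langle p,\dot X\rangle\,dt$. A convex cone is \emph{pointed} if it contains no line. A function of $t$ and further arguments is \emph{regular} if it is measurable in $t$ and, on each compact subset of its domain, bounded and Lipschitz in the further arguments.

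\section{Problem formulation}

\subsection{System class}

Let $y(t)\in\R^n$ be the configuration of a mechanical system and $v=\dot y$ its velocity. The inertia matrix $M\in C^2(\R^n,\R^{n\times n})$ is symmetric and positive definite at each point. With the kinetic energy $E=\frac12\langle v,M(y)v\rangle$ and the momentum $p=M(y)v$, the equation of motion is
\begin{equation}\label{eq:plant}
 dp=\big(\nabla_yE(y,v)+f(t,y,v)+F\big)\,dt+d\lambda .
\end{equation}
The measure $\lambda$ is the contact impulse, and its atoms are the impacts. The actuator force $F$ is related to the input $u(t)\in\R^n$ according to the relative degree $r\ge2$. If $r=2$, then $F=u$. If $r\ge3$, then
\begin{equation}\label{eq:act}
 F=\eta+q(y),\qquad
 \eta^{(r-2)}=\sum_{i=1}^{r-3}R_i\eta^{(i)}+f_a(t,y,v,\eta)+\Gamma u,
\end{equation}
where $q\in C^1(\R^n,\R^n)$, $R_i,\Gamma\in\R^{n\times n}$, and $\Gamma+\Gamma^\top$ is positive definite.

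The position of the obstacles is a signal $o\in W^{1,\infty}(\Rp,\R^l)$. A closed set $\cK\subseteq\R^l\times\R^n$ contains the possible pairs $(o,y)$, and $\Lambda(o,y)\subseteq\R^n$ is the set of possible contact forces, with $\Lambda(o,y)=\{0\}$ when there is no contact. We do not fix an impact law. We only require that
\begin{gather}
 (o(t),y(t))\in\cK\ \text{ for all }t,\qquad
 \frac{d\lambda}{d|\lambda|}(t)\in\Lambda(o(t),y(t))\ \text{ for $|\lambda|$-almost all }t,\label{eq:cone}\\
 dE\le\langle f+F,v\rangle\,dt+c_0\,d|\lambda|,\label{eq:energy}
\end{gather}
where $c_0\ge0$ is a constant. Our standing assumptions are the following.
\begin{enumerate}[(i)]
\item \emph{Growth:} $f$ and $f_a$ are regular. For each $R>0$ there is $c_R>0$ such that, for all $t\ge0$, $\|y\|\le R$ and $v\in\R^n$,
\[
 \|f(t,y,v)\|\le c_R(1+\|v\|^2),\qquad \langle f(t,y,v),v\rangle\le c_R(1+\|v\|^2),
\]
and $\|f_a(t,y,v,\eta)\|\le c_R$ if also $\|v\|,\|\eta\|\le R$.
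\item \emph{No wedging:} for $(o,y)\in\cK$, the set $\Lambda(o,y)$ is a pointed convex cone, and the graph of $\Lambda$ is closed.
\end{enumerate}
We call the plant \emph{dissipative} if $c_0=0$ and, for each $R>0$, there are $c_1,c_2>0$ with $\langle f(t,y,v),v\rangle\le c_1-c_2\|v\|^2$ for all $t\ge0$, $\|y\|\le R$ and $v\in\R^n$. This is assumed only where stated.

\begin{remark}
Let $\bar v$ be the mean of the left and right limits of $v$. By Moreau's chain rule~\cite{Moreau88}, equation~\eqref{eq:plant} gives $dE=\langle f+F,v\rangle\,dt+\langle\bar v,d\lambda\rangle$. Hence~\eqref{eq:energy} says that $\langle\bar v,d\lambda\rangle\le c_0\,d|\lambda|$. With $c_0=0$ this covers every contact law that creates no energy, including restitution coefficients in $[0,1]$ that change from one impact to the next. If an obstacle is translated by $o(t)$ and the contact is dissipative in its frame, one may take $c_0=\|\dot o\|_\infty$. The cones may be friction cones. No minimal time between impacts and no uniqueness of solutions is assumed.
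\end{remark}

\subsection{Control objective}

Let $\yr\in W^{1,\infty}(\Rp,\R^n)$ be a reference, and let $\varphi\in W^{1,\infty}(\Rp,\R)$ with $\inf\varphi>0$ define a funnel of radius $\psi=1/\varphi$. The normalized error
\[
 w(t)=\varphi(t)\big(y(t)-\yr(t)\big)
\]
is to satisfy $\|w(t)\|<1$. The reference need not obey any impact law, and it may penetrate the obstacles.

Actuator and controller together form a \emph{compensator}
\begin{equation}\label{eq:comp}
 \dot z=\Phi_1(t,y,v,z),\qquad F=\Phi_2(t,y,v,z).
\end{equation}
Here $\Phi_1,\Phi_2$ are regular and defined for $v\in\R^n$ and $(t,y,z)\in\cD$, where $\cD$ is a relatively open subset of $\Rp\times\R^n\times\R^m$ on which $\varphi(t)\|y-\yr(t)\|<1$. An initial value $(t_0,y^0,v^0,z^0)$ is \emph{admissible} if $(t_0,y^0,z^0)\in\cD$ and $(o(t_0),y^0)\in\cK$.

A \emph{solution} on $[t_0,\omega)$ consists of locally absolutely continuous functions $y,z$ with $(t,y(t),z(t))\in\cD$, a right-continuous function $v$ of locally bounded variation, and a locally finite measure $\lambda$ on $[t_0,\omega)$. They satisfy~\eqref{eq:plant}, \eqref{eq:cone} and~\eqref{eq:energy}, while $\dot y=v$ and~\eqref{eq:comp} hold almost everywhere. Further, $(y,z)(t_0)=(y^0,z^0)$, and $v^0$ serves as the left limit of $v$ at $t_0$, so that an initial impact is possible. A solution is \emph{global} if $\omega=\infty$, and \emph{elastic} if $dE=\langle f+F,v\rangle\,dt$. It \emph{escapes} if $\omega<\infty$ and the curve $(t,y,z,E)$ is not contained in a compact subset of $\cD\times\R$. Reaching the funnel boundary is one way to escape.

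The objective is that no solution escapes, that $\|w\|$ stays away from $1$, and that the force is bounded. Some condition on the geometry is needed, since the funnel boundary could squeeze the system against an obstacle. Let $\cS$ be the closure of the bounded set
\[
 \big\{\big(o(t),\,y,\,\varphi(t)(y-\yr(t))\big)\ \big|\ t\ge0,\ (o(t),y)\in\cK,\ \varphi(t)\|y-\yr(t)\|<1\big\}.
\]
The \emph{transversality condition} is
\begin{equation}\label{eq:T}
 w\notin\Lambda(o,y)\quad\text{for all }(o,y,w)\in\cS\text{ with }\|w\|=1. \tag{T}
\end{equation}
It says that, on the funnel boundary, no contact force can cancel a pull towards the reference.

\section{Controller design}

For $\|x\|<1$ put
\[
 U(x)=-\tfrac12\ln(1-\|x\|^2),\qquad \alpha(x)=\nabla U(x)=\frac{x}{1-\|x\|^2}.
\]
Since $-\ln(1-s)\le s/(1-s)$ on $[0,1)$, we have $0\le U(x)\le\|\alpha(x)\|$. The desired force $F^*$ is generated by
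\begin{equation}\label{eq:outer}
\boxed{\begin{aligned}
 \theta_1&=\xi_1+\kappa w, & P&=U(w)+U(\theta_1),\\
 \dot\kappa&=g, & g&=\max\Big\{0,\ \frac1{\kappa^2-P}-1\Big\},\\
 \dot\xi_1&=-\kappa\,\alpha(\theta_1)-g\,w,\qquad & F^*&=-\alpha(w)-\kappa\,\alpha(\theta_1).
\end{aligned}}
\end{equation}
If $r=2$, we apply $u=F^*$. If $r\ge3$, we choose $\hat\theta>0$ and append the filter chain of~\cite{SB26}, here with equal poles:
\begin{equation}\label{eq:inner}
\boxed{\begin{aligned}
 \theta_2&=(F-F^*)/\hat\theta,\\
 \theta_i&=\xi_i+\alpha(\theta_{i-1}),\qquad \dot\xi_i=-\xi_i+\xi_{i+1},\qquad 3\le i\le r-1,\\
 u&=\xi_r:=-\alpha(\theta_{r-1}).
\end{aligned}}
\end{equation}
Together with the actuator this is a compensator~\eqref{eq:comp}. Its state $z$ consists of $\kappa$, $\xi_1$ and, for $r\ge3$, of $\xi_3,\dots,\xi_{r-1}$ and $\eta,\dots,\eta^{(r-3)}$. Its domain $\cD$ is given by
\[
 \|w\|<1,\qquad \|\theta_i\|<1\ \ (1\le i\le r-1),\qquad \kappa>\sqrt P .
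\]
The controller uses only $w$ and, for $r\ge3$, the force $F$. Whenever $\|w(t_0)\|<1$, it can be started in $\cD$ by choosing
\begin{equation}\label{eq:init}
 \kappa(t_0)\ge1+U(w(t_0)),\qquad \xi_1(t_0)=-\kappa(t_0)w(t_0),
\end{equation}
and, for $r\ge3$, $\hat\theta>\|F(t_0)+\alpha(w(t_0))\|$ and $\xi_i(t_0)=-\alpha(\theta_{i-1}(t_0))$ for $3\le i\le r-1$. There is no condition on the initial velocity.

The filter state $\xi_1$ integrates the second term of $F^*$, and the correction $-gw$ ensures that
\begin{equation}\label{eq:theta}
 \dot\theta_1=\kappa\big(\dot w-\alpha(\theta_1)\big).
\end{equation}
Thus $\alpha(\theta_1)$ is a continuous substitute for the discontinuous signal $\dot w$. The constraint $\|\theta_1\|<1$ keeps $-\xi_1/\kappa$ within distance $1/\kappa$ of $w$.

\begin{thm}\label{thm:main}
Consider a system~\eqref{eq:plant}--\eqref{eq:energy} with properties~(i) and~(ii), a reference and a funnel that satisfy~\eqref{eq:T}, and $\hat\theta>0$. There is $\kappa^*\ge1$, independent of the initial value, such that every solution on $[t_0,\omega)$ under the controller~\eqref{eq:outer},~\eqref{eq:inner} with $\kappa(t_0)\ge1$ has the following properties.
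\begin{enumerate}[(a)]
\item The solution does not escape. If $\omega<\infty$, then $|\lambda|([t_0,\omega))<\infty$ and $(t,y,v,z)$ converges to an admissible initial value as $t\nearrow\omega$.
\item There is $\varepsilon\in(0,1)$ such that
\[
 \varphi(t)\|y(t)-\yr(t)\|\le\varepsilon\quad\text{for all }t\in[t_0,\omega),
\]
and $F$, $\kappa$ and $\xi_1$ are bounded. In particular, $u$ is bounded if $r=2$.
\item If the plant is dissipative or $\kappa(t_0)\ge\kappa^*$, then $v$, $z$ and $u$ are bounded, and so is $|\lambda|((s,t])/(1+t-s)$ for $t_0\le s\le t<\omega$.
\end{enumerate}
\end{thm}

\begin{proof}
We first construct a vector field that points away from the obstacles and away from the funnel boundary. We then derive one energy estimate and two momentum estimates, and combine them to bound $\kappa$. This gives~(b). Bounds for the velocity, the contact impulses and the actuator follow.

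\emph{Step 1:} We show that there are $\delta>0$ and a smooth, compactly supported map $X:\R^l\times\R^n\times\R^n\to\R^n$ such that, for all $(o,y,w)\in\cS$,
\begin{equation}\label{eq:X}
\begin{aligned}
 \langle X(o,y,w),\nu\rangle&\ge\|\nu\| &&\text{for all }\nu\in\Lambda(o,y),\\
 \langle X(o,y,w),w\rangle&\le-1 &&\text{if }\|w\|\ge1-\delta.
\end{aligned}
\end{equation}
Fix $\sigma=(o,y,w)\in\cS$. Let $G_\sigma$ be the compact set of unit vectors in $\Lambda(o,y)$, with $-w$ added if $\|w\|=1$. No convex combination of elements of $G_\sigma$ vanishes. Indeed, if the added vector $-w$ had positive weight, then $w\in\Lambda(o,y)$, contrary to~\eqref{eq:T}. Otherwise the cone would contain a line. By separation, there is a vector $X_\sigma$ with $\langle X_\sigma,\nu\rangle>1$ for all $\nu\in G_\sigma$.

Since the graph of $\Lambda$ is closed, there is an open ball $B_\sigma$ around $\sigma$ such that $\langle X_\sigma,\nu\rangle\ge\|\nu\|$ for all $(o',y',w')\in B_\sigma\cap\cS$ and $\nu\in\Lambda(o',y')$. We shrink the ball so that $\langle X_\sigma,w'\rangle\le-1$ on $B_\sigma$ if $\|w\|=1$, and $\sup_{B_\sigma}\|w'\|<1$ if $\|w\|<1$. Finitely many of these balls cover the compact set $\cS$. Choose $\delta$ so that those of the second kind do not meet $\{\|w'\|\ge1-\delta\}$. Combining the vectors $X_\sigma$ by a smooth partition of unity gives~\eqref{eq:X}.

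\emph{Step 2:} We derive three estimates along a solution. Since $\|w\|<1$, the configuration stays in the ball of radius $\|\yr\|_\infty+\|\psi\|_\infty$. On this ball $E$ and $\|p\|^2$ are comparable to $\|v\|^2$, and $\|\nabla_yE+f\|$ is at most a multiple of $1+\|v\|^2$. The gain $\kappa$ is nondecreasing, so $\kappa\ge1$. Write $a=\alpha(w)$ and $b=\alpha(\theta_1)$. Then
\[
 F=-a-\kappa b+\Delta_1,\qquad \dot w=\varphi v+\Delta_2,
\]
where $\|\Delta_1\|\le\hat\theta$ and $\Delta_2=(\dot\varphi/\varphi)w-\varphi\dot y_{\rm ref}$ is bounded. Define
\[
 H=E+\frac P\varphi,\qquad J_1=\langle p,X(o,y,w)\rangle,\qquad J_2=\frac1\kappa\langle p,\theta_1\rangle .
\]
We claim that there are constants $0<c\le1\le C$, independent of the solution, such that
\begin{align}
 dH&\le\Big(C\big(1+\|v\|^2+\|a\|+\kappa\|b\|\big)-c\kappa\|b\|^2\Big)dt+C\,d|\lambda|,\label{eq:H}\\
 dJ_1&\ge\Big(\|a\|-C\big(1+\|v\|^2+\kappa\|b\|\big)\Big)dt+d|\lambda|,\label{eq:J1}\\
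 dJ_2&\ge\Big(c\|v\|^2-C(1+\|b\|^2)-\frac C\kappa\big(\|v\|^2+\|a\|\big)-C\frac{\dot\kappa}{\kappa^2}\|v\|\Big)dt-\frac C\kappa\,d|\lambda|.\label{eq:J2}
\end{align}

By~\eqref{eq:theta}, we have $\dot P=\langle a+\kappa b,\dot w\rangle-\kappa\|b\|^2$, and hence
\[
 \frac d{dt}\frac P\varphi=\langle a+\kappa b,v\rangle+\frac{\langle a+\kappa b,\Delta_2\rangle}{\varphi}-\frac\kappa\varphi\|b\|^2-\frac{\dot\varphi}{\varphi^2}P .
\]
When~\eqref{eq:energy} is added, the terms $\pm\langle a+\kappa b,v\rangle$ cancel. Property~(i) and $P\le\|a\|+\|b\|$ give~\eqref{eq:H}.

Next, $dJ_1=\langle X,dp\rangle+\langle p,\frac d{dt}X\rangle\,dt$, where $\|\frac d{dt}X\|$ is at most a multiple of $1+\|v\|$. By~\eqref{eq:cone} and~\eqref{eq:X}, $\langle X,d\lambda\rangle\ge d|\lambda|$. If $\|w\|\ge1-\delta$, then $-\langle X,a\rangle\ge(1-\|w\|^2)^{-1}\ge\|a\|$. Otherwise $\|a\|\le1/\delta$. Inserting~\eqref{eq:plant} yields~\eqref{eq:J1}.

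Finally, by~\eqref{eq:theta},
\[
 dJ_2=\frac1\kappa\langle\theta_1,dp\rangle+\Big(2\varphi E+\langle p,\Delta_2-b\rangle-\frac{\dot\kappa}{\kappa^2}\langle p,\theta_1\rangle\Big)dt .
\]
As $\|\theta_1\|<1$, the first term is at least
\[
 -\frac1\kappa\big(\|\nabla_yE+f\|+\|a\|+\hat\theta\big)dt-\|b\|\,dt-\frac1\kappa\,d|\lambda| .
\]
By Young's inequality, $|\langle p,\Delta_2-b\rangle|$ is at most $\varphi E$ plus a multiple of $1+\|b\|^2$. This proves~\eqref{eq:J2}.

\emph{Step 3:} We show that $\kappa$ is bounded and deduce~(b). Set
\[
 A=C+2,\qquad B=\frac{C+AC+2}{c},\qquad \kappa^*=\frac{2BC}{c}.
\]
If $\kappa<\kappa^*$ on $[t_0,\omega)$, then $\kappa$ is bounded. So suppose that $\kappa(t_1)\ge\kappa^*$ for some $t_1$. On $[t_1,\omega)$ we then have $BC/\kappa\le c/2$.

Both $|J_1|$ and $|J_2|$ are at most a multiple of $\|v\|$. Hence there is a constant $W_0\ge1$ with $|AJ_1+BJ_2|\le\frac12E+W_0-1$, and
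\[
 W:=H-AJ_1-BJ_2+W_0\quad\text{satisfies}\quad 1+\tfrac12H\le W\le2W_0+\tfrac32H .
\]
Combine~\eqref{eq:H}--\eqref{eq:J2}. In the resulting upper bound for $dW$, each of $\|v\|^2dt$, $\|a\|\,dt$ and $d|\lambda|$ has the coefficient $-2+BC/\kappa\le-1$. Therefore, on $(t_1,\omega)$,
\begin{align*}
 dW\le\Big(&-\|v\|^2-\|a\|+(C+AC)\kappa\|b\|-\frac c2\kappa\|b\|^2\\
 &+C(1+A+B)+BC\frac{\dot\kappa}{\kappa^2}\|v\|\Big)dt .
\end{align*}
The two terms that contain $b$ sum to at most $-\|b\|+\kappa(C+AC+1)^2/(2c)$. Moreover, $H$ is at most a multiple of $\|v\|^2+\|a\|+\|b\|$, and $\|v\|$ is at most a multiple of $W$. Thus there are $\gamma,C_1>0$ with
\[
 dW\le\Big(\Big(C_1\frac{\dot\kappa}{\kappa^2}-\gamma\Big)W+C_1\kappa\Big)dt .
\]
We multiply by the integrating factor, which is absolutely continuous, and use that $\kappa$ is nondecreasing and $\int\dot\kappa/\kappa^2\,dt\le1$. This gives
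\[
 W(t)\le e^{C_1}\Big(W(t_1)+\frac{C_1}{\gamma}\kappa(t)\Big),\qquad t\in[t_1,\omega).
\]
Hence, for some $C_2>0$,
\begin{equation}\label{eq:linear}
 E(t)+P(t)\le C_2\,\kappa(t),\qquad t\in[t_1,\omega).
\end{equation}
By~\eqref{eq:outer}, $\dot\kappa>0$ only if $\kappa^2<P+1$, which by~\eqref{eq:linear} forces $\kappa<C_2+1$. So $\kappa\le\max\{\kappa(t_1),C_2+1\}$.

In both cases $\kappa$ is bounded, and so is $P<\kappa^2$. Consequently $\|w\|$ and $\|\theta_1\|$ are bounded away from $1$. It follows that $a$, $b$, $F$ and $\xi_1=\theta_1-\kappa w$ are bounded, which proves~(b).

\emph{Step 4:} We show that $v$ is bounded in each of the following three cases.
\begin{itemize}
\item If $\kappa(t_0)\ge\kappa^*$, this follows from~\eqref{eq:linear} with $t_1=t_0$.
\item If the plant is dissipative, then~\eqref{eq:energy} and the bound on $F$ give $dE\le(C_3-\gamma'E)\,dt$ for some $C_3,\gamma'>0$. So $E$ is bounded.
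\item Let $\omega<\infty$. Choose a constant $W_1$ such that $\widetilde W=E-c_0J_1+W_1\ge1+\frac12E$. By~\eqref{eq:energy}, \eqref{eq:J1} and Step~3, $d\widetilde W\le C_4\widetilde W\,dt$ for some $C_4>0$. So $E$ is bounded.
\end{itemize}
Whenever $v$ is bounded, so is $J_1$, and integration of~\eqref{eq:J1} shows that $|\lambda|((s,t])/(1+t-s)$ is bounded.

\emph{Step 5:} Assume that $v$ is bounded. We show that $z$ and $u$ are bounded and that all inequalities defining $\cD$ hold with a uniform margin.

The derivatives $\dot w$ and $\dot\theta_1$ are now bounded, so $|\dot P|\le L$ for some $L>0$. The function $\mu=\kappa^2-P$ satisfies $\dot\mu\ge2(1/\mu-1)-L$, which is positive if $\mu<2/(L+2)$. Hence $\inf\mu>0$. Thus $g$ is bounded, and so is $\dot F^*$. This completes the step for $r=2$.

Let $r\ge3$. What follows is the argument of~\cite{SB26} in abbreviated form. Put $k=r-3$ and $D=\frac d{dt}+1$. By~\eqref{eq:inner}, $D^k\xi_3=u$. By~\eqref{eq:act}, there are constant matrices $N_j$ such that
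\[
 D^k(\dot\eta-\Gamma\xi_3)=f_a+\sum_{j=0}^kN_jD^j\eta .
\]
The signals $\eta=F-q(y)$ and $f_a$ are bounded. Define $\chi_k=\eta$ and, for $j=k-1,\dots,0$, let $\chi_j$ solve $D\chi_j=\chi_{j+1}$ with $\chi_j(t_0)=0$. All $\chi_j$ are bounded, and $D^k\chi_j=D^j\eta$. The function $\zeta=\dot\eta-\Gamma\xi_3-\sum_jN_j\chi_j$ therefore solves the stable equation $D^k\zeta=f_a$ and is bounded. Hence $\dot\eta-\Gamma\xi_3$ is bounded.

We use the following observation. Let $\|x(t)\|<1$ and $\dot x=-G\alpha(x)+d(t)$, where $d$ is bounded and $G+G^\top$ is positive definite. Then $\frac d{dt}\|x\|^2<0$ whenever $\|x\|$ is close enough to $1$. So $\sup\|x\|<1$, and $\alpha(x)$ and $\frac d{dt}\alpha(x)$ are bounded.

Set $\theta_r=0$, so that $\xi_i=\theta_i-\alpha(\theta_{i-1})$ for $3\le i\le r$. Then
\[
 \hat\theta\,\dot\theta_2=-\Gamma\alpha(\theta_2)+\big[\Gamma\theta_3+(\dot\eta-\Gamma\xi_3)+q'(y)v-\dot F^*\big].
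\]
The bracket is bounded, so the observation applies to $\theta_2$. If it applies to $\theta_{i-1}$, where $3\le i\le r-1$, then $\xi_i$ is bounded, and
\[
 \dot\theta_i=-\alpha(\theta_i)+\Big[\theta_{i+1}-\xi_i+\frac d{dt}\alpha(\theta_{i-1})\Big]
\]
shows that it applies to $\theta_i$. By induction, $\sup\|\theta_i\|<1$ for all $i$, and all $\xi_i$ and $u$ are bounded.

It remains to bound $x=(\eta,\dots,\eta^{(r-3)})$. It obeys $\dot x=A_0x+d(t)$ with bounded $d$, and it is observable from the bounded output $\eta=C_0x$. Choose $L_0$ such that $A_0-L_0C_0$ is Hurwitz. Then $\dot x=(A_0-L_0C_0)x+L_0\eta+d$, so $x$ is bounded.

\emph{Step 6:} Assertion~(c) follows from Steps~4 and~5. If $\omega<\infty$, the same steps show that $(t,y,z,E)$ stays in a compact subset of $\cD\times\R$ and that $|\lambda|([t_0,\omega))<\infty$. Then $y$ and $z$ are Lipschitz and $p$ has bounded variation, so $(y,v,z)$ has a limit at $\omega$. The limit is admissible because $\cK$ is closed. This proves~(a).
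\end{proof}

\begin{remark}
Theorem~\ref{thm:main} applies to every solution of every contact law that satisfies~\eqref{eq:cone} and~\eqref{eq:energy}. By~(a), maximal solutions are global whenever that law admits local solutions from all admissible initial values. Local existence depends on the law. We prove it for frictionless elastic contact in Section~4 and do not claim it for specific friction laws.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} does not contain the theorem of~\cite{SB26}. We use the Lagrangian structure, the gain $\kappa$ never decreases, and for $r\ge3$ we measure $F$, because a force that presses on an obstacle leaves no trace in the position. The feature of~\cite{SB26} noted in the introduction is what makes arbitrary $r$ possible: $F^*$ is only Lipschitz, and its second derivative contains the impacts.
\end{remark}

\begin{remark}
The hypothesis in~(c) cannot be omitted. Take $n=1$, $r=2$, $M=1$, $f=v$, elastic walls at $y=\pm\frac18$, $\yr=0$, $\varphi=1$, $\kappa(t_0)=2$ and $\xi_1(t_0)=0$. As long as $\kappa=2$, we have $|\xi_1|\le\frac14$, $|\theta_1|\le\frac12$ and $P<1$. So $\kappa$ remains equal to $2$, and $|u|<2$. If $|v^0|>2$, the speed grows exponentially while the error stays small.
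\end{remark}

\section{Existence of solutions and necessity}

In this section the obstacles are frictionless and at rest, and we drop $o$ from the notation. The workspace is a closed set $K\subseteq\R^n$ of reach at least $\rho>0$. This means that each $y$ with $\dist(y,K)<\rho$ has a unique nearest point $\pi(y)\in K$. We use the following facts from~\cite[Thm.~4.8]{Federer59}. On $\{\dist(\cdot,K)<\rho\}$, the map $\pi$ is locally Lipschitz and $\frac12\dist(\cdot,K)^2$ is continuously differentiable with gradient $y-\pi(y)\in N_K(\pi(y))$. Here the normal cone
\begin{equation}\label{eq:normal}
 N_K(y)=\big\{\nu\in\R^n\ \big|\ 2\rho\langle\nu,x-y\rangle\le\|\nu\|\,\|x-y\|^2\ \text{ for all }x\in K\big\}
\end{equation}
is convex. By~\eqref{eq:normal} its graph is closed. We set $\Lambda(y)=-N_K(y)$ and $c_0=0$, and we assume that these cones are pointed. This holds if $K$ is convex with nonempty interior, in which case every $\rho$ is allowed. It also holds if $K$ has a $C^2$ boundary, by which we mean that $K$ is an $n$-dimensional $C^2$ submanifold with boundary.

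The \emph{penalized system} with stiffness $s>0$ is the ordinary differential equation obtained from~\eqref{eq:plant} and~\eqref{eq:comp} by replacing $d\lambda$ with $s(\pi(y)-y)\,dt$. Its right-hand side is regular where $\dist(y,K)<\rho$, so its solutions are unique and depend continuously on the initial value. The next lemma adapts the method of~\cite{Schatzman78}.

\begin{lem}\label{lem:pen}
Consider a compensator~\eqref{eq:comp} and an admissible initial value $(t_0,y^0,v^0,z^0)$ from which no elastic solution escapes. Let $s_k\to\infty$, and let $(y_k,v_k,z_k)$ be maximal solutions of the penalized systems with stiffness $s_k$, whose initial values at $t_0$ are admissible and converge to $(y^0,v^0,z^0)$. Then there is a global elastic solution with this initial value such that, along a subsequence and for every $T>t_0$, the functions $y_k$ are eventually defined on $[t_0,T]$ and converge there uniformly to $y$.
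\end{lem}

\begin{proof}
\emph{Step 1:} We extract a limit. Put $\ell_k=s_k(\pi(y_k)-y_k)\in\Lambda(\pi(y_k))$ and
\[
 \mathcal E_k=E(y_k,v_k)+\frac{s_k}{2}\dist(y_k,K)^2,\qquad\text{so that}\qquad \dot{\mathcal E}_k=\langle f+F,v_k\rangle .
\]
Exhaust $\cD\times\R$ by compact sets $\cQ_j$, each in the interior of the next, with the limiting initial point in the interior of $\cQ_1$. Fix $j$ and let $k$ be large. As long as $x_k=(t,y_k,z_k,\mathcal E_k)$ lies in $\cQ_j$, the velocity $v_k$ is bounded, $\dist(y_k,K)=O(s_k^{-1/2})$, and $x_k$ is Lipschitz, all uniformly in $k$. The solution therefore exists until $x_k$ first reaches $\partial\cQ_j$, at a time $T_{k,j}$.

Along a diagonal subsequence, $T_{k,j}\to T_j$, and the Lipschitz bounds give $t_0<T_1<T_2<\cdots$. Let $\omega=\lim T_j$. By the Arzel\`a--Ascoli theorem we may assume that $x_k\to x=(t,y,z,\mathcal E)$ locally uniformly on $[t_0,\omega)$. Then $y(t)\in K$, and $x(T_j)\in\partial\cQ_j$ for all $j$. So $x$ is not contained in a compact subset of $\cD\times\R$.

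\emph{Step 2:} We pass to the limit in the equations. Fix $T<\omega$ and a compact set $K'\subseteq K$ that contains $\pi(y_k([t_0,T]))$ for large $k$. Apply Step~1 of the proof of Theorem~\ref{thm:main} to $\cS=K'\times\{0\}$, for which~\eqref{eq:T} is void. It gives a smooth $X$ with $\langle X(\pi(y_k)),\ell_k\rangle\ge\|\ell_k\|$. Integrating the derivative of the bounded function $\langle p_k,X(\pi(y_k))\rangle$, we obtain
\begin{equation}\label{eq:L1}
 \limsup_{k\to\infty}\int_{t_0}^T\|\ell_k\|\,dt<\infty .
\end{equation}
Thus $p_k$ has uniformly bounded variation on $[t_0,T]$. By Helly's theorem and a further diagonal argument, $v_k$ converges outside a countable set to a right-continuous function $v$ of locally bounded variation, and $\ell_k\,dt$ converges weakly-$*$ to a measure $\lambda$ on $[t_0,\omega)$. Dominated convergence gives $\dot y=v$, \eqref{eq:plant}, \eqref{eq:comp} and $\dot{\mathcal E}=\langle f+F,v\rangle$.

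Since $s_k\dist(y_k,K)^2=\dist(y_k,K)\|\ell_k\|$ tends to zero in $L^1([t_0,T])$ by~\eqref{eq:L1}, we have $E=\mathcal E$ almost everywhere. By right continuity this holds everywhere. Also $\mathcal E(t_0)=E(y^0,v^0)$. Hence $dE=\langle f+F,v\rangle\,dt$.

\emph{Step 3:} We verify the cone condition. For $\zeta\in\mathbb Q^n$, let $I_\zeta$ be the set of $t\in[t_0,\omega)$ such that $\langle\zeta,\nu\rangle>0$ for all unit vectors $\nu\in\Lambda(y(t))$. Since the graph of $\Lambda$ is closed, $I_\zeta$ is relatively open, and on each of its compact subsets $\langle\zeta,\ell_k\rangle\ge0$ for large $k$. So $\langle\zeta,d\lambda\rangle\ge0$ on $I_\zeta$. For $|\lambda|$-almost all $t$, the density $\frac{d\lambda}{d|\lambda|}(t)$ thus has a nonnegative product with every rational vector in the interior of the dual cone of $\Lambda(y(t))$. As $\Lambda(y(t))$ is pointed, these vectors are dense in the dual cone. By the bipolar theorem the density lies in $\Lambda(y(t))$.

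The limit is therefore an elastic solution. It does not escape, so Step~1 forces $\omega=\infty$.
\end{proof}

A cross-section of the funnel is a ball, described by its centre and its radius. Define the set of \emph{critical balls}
\[
 \Sigma=\big\{(y+\nu,\|\nu\|)\ \big|\ y\in K,\ \nu\in N_K(y)\setminus\{0\}\big\}\subseteq\R^n\times(0,\infty).
\]
If $K$ has a $C^2$ boundary, a ball is critical when its sphere is tangent to $\partial K$ at a point from which the direction to the centre enters the obstacle. For an open set $\cO\subseteq\R^n\times(0,\infty)$, a \emph{funnel from $\cO$} is a pair $(\yr,\varphi)$ as in Section~2.2 such that $(\yr,\psi)$ takes its values in a compact subset of $\cO$.

\begin{thm}\label{thm:char}
Let $K$ be as above, let $M$ and $f$ be as in Section~2.1, and let $\cO\subseteq\R^n\times(0,\infty)$ be open. Consider the following statements.
\begin{enumerate}[(A)]
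\item $\cO\cap\Sigma=\emptyset$.
\item For every funnel from $\cO$, every $r\ge2$ and every actuator from Section~2.1, the controller~\eqref{eq:outer},~\eqref{eq:inner} has properties (a)--(c) of Theorem~\ref{thm:main}. From each admissible initial value with $\kappa(t_0)\ge1$ there is a global elastic solution, and every solution from it extends to a global one.
\item For every funnel from $\cO$ there are a compensator~\eqref{eq:comp} and a continuous map $z^0$, defined for all $t_0\ge0$ and $y^0\in K$ with $\|y^0-\yr(t_0)\|<\psi(t_0)$, such that the initial values $(t_0,y^0,0,z^0(t_0,y^0))$ are admissible and no elastic solution escapes from them.
\end{enumerate}
Then (A) implies (B), and (B) implies (C). If $K$ has a $C^2$ boundary, the three statements are equivalent.
\end{thm}

The compensator in~(C) may use the velocity, and it may be designed with knowledge of $K$, $M$, $f$ and the entire reference.

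\begin{proof}
The first two implications follow from what has been shown. For the converse we move the funnel through a critical ball and use a degree argument to find an initial position that is left behind.

\emph{Step 1:} We show that (A) implies (B) and that (B) implies (C). Assume~(A) and take a funnel from $\cO$. If $(y,w)\in\cS$, then $w=(y-\bar y)/\bar\psi$ for some $(\bar y,\bar\psi)\in\cO$, by compactness. If $\|w\|=1$ and $w\in-N_K(y)$, then $(\bar y,\bar\psi)\in\Sigma$, which is excluded. So~\eqref{eq:T} holds and Theorem~\ref{thm:main} applies. In particular no solution escapes, and Lemma~\ref{lem:pen} gives a global elastic solution. By~(a), such a solution can be appended to any solution on a bounded interval. This proves~(B). To obtain~(C) from~(B), take $r=2$ and equality in~\eqref{eq:init}.

For the remaining steps, let $K$ have a $C^2$ boundary. Suppose that~(C) holds and that there is $(\bar y,\psi)\in\cO\cap\Sigma$.

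\emph{Step 2:} We describe the geometry near the point of tangency. Choose orthonormal coordinates $y=(y',y_n)$ with origin at this point, such that near the origin
\[
 K=\{y_n\ge h(y')\},\qquad h\in C^2,\quad h(0)=0,\quad \nabla h(0)=0 .
\]
Then $\bar y=-\psi\mathbf e_n$, where $\mathbf e_n$ is the last unit vector. The matrix $Q=I+\psi\nabla^2h(0)$ is singular for only finitely many $\psi$. As $\cO$ is open, we may change $\psi$ slightly, keeping $\bar y=-\psi\mathbf e_n$, so that $Q$ is invertible. Let $V\subseteq\R^{n-1}$ be the sum of the eigenspaces of $Q$ for negative eigenvalues, and let $\Pi y$ be the orthogonal projection of $y'$ onto $V$. For $y\in K$ near the origin,
\[
 \|y-\bar y\|^2-\psi^2=\|y'\|^2+2\psi y_n+y_n^2\ \ge\ \langle y',Qy'\rangle+o(\|y'\|^2)+y_n^2 .
\]
Equality holds on $\partial K$, where $y_n^2=O(\|y'\|^4)$. Hence there is a closed ball $N$ around the origin such that
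\begin{equation}\label{eq:up}
 \|y-\bar y\|>\psi\quad\text{for all }y\in K\cap N\text{ with }\Pi y=0,\ y\ne0 .
\end{equation}
There is also a disc $\mathbb D=\{x\in V\mid\|x\|\le\epsilon\}$, $\epsilon>0$, such that the points $\beta(x)=(x,h(x))$, $x\in\mathbb D$, lie in $K\cap\inte N$ and satisfy
\begin{equation}\label{eq:down}
 h(x)>-\psi/2,\qquad \|\beta(x)-\bar y\|<\psi\ \text{ for }x\ne0 .
\end{equation}
Note that $\|\beta(0)-\bar y\|=\psi$. The interior and boundary of $\mathbb D$ are taken in $V$.

\emph{Step 3:} We choose the funnel and the initial values. Let the radius be the constant $\psi$. Let $\yr(t)=\bar y+(1-t)\mathbf e_n$ on a short interval around $t=1$, and extend it continuously by constants. This is a funnel from $\cO$. Take the compensator and the map $z^0$ provided by~(C). For small $\tau>0$, $t_0=1-\tau$ and $x\in\mathbb D$, we obtain from~\eqref{eq:down} that
\[
 \|\beta(x)-\yr(t_0)\|^2=\|\beta(x)-\bar y\|^2-2\tau\big(h(x)+\psi\big)+\tau^2<\psi^2 .
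\]
We may therefore start at time $t_0$ from $(\beta(x),0,z^0(t_0,\beta(x)))$, and we call this a start from $x$. Let $\cZ$ be the compact set of all $(t,x,y)\in[t_0,1]\times\mathbb D\times N$ such that
\[
 \Pi y=0\quad\text{and}\quad\big(\,t=1\ \text{ or }\ y\in\partial N\ \text{ or }\ x\in\partial\mathbb D\,\big).
\]
We claim that, if $\tau$ is small enough, no elastic solution started from $x\in\mathbb D$ satisfies $(t,x,y(t))\in\cZ$ for any $t$. There are three cases.

For $t=1$, a solution has $y(1)\in K$ and $\|y(1)-\bar y\|<\psi$. By~\eqref{eq:up} and $\|\bar y\|=\psi$, this is impossible if $y(1)\in N$ and $\Pi y(1)=0$.

For $y\in\partial N$, compactness and~\eqref{eq:up} give $\|y-\bar y\|>\psi+\tau$ on $K\cap\partial N\cap\ker\Pi$ for small $\tau$. A solution, however, satisfies $\|y(t)-\bar y\|<\psi+\tau$ on $[t_0,1]$.

For $x\in\partial\mathbb D$, the points $(1,\beta(x),z^0(1,\beta(x)),0)$ form a compact subset of $\cD\times\R$, by~\eqref{eq:down}. In a fixed compact neighbourhood of this set, the curve $(t,y,z,E)$ of an elastic solution is Lipschitz with a fixed constant. By continuity of $z^0$, for small $\tau$ the curve starts close to the set and stays in the neighbourhood on $[t_0,1]$, with $\|y(t)-\beta(x)\|<\epsilon$. Since $\|\Pi\beta(x)\|=\epsilon$, we have $\Pi y(t)\ne0$. The claim is proved, and we fix such a $\tau$.

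\emph{Step 4:} We derive a contradiction. There is a stiffness $s$ such that, for all $x\in\mathbb D$, the penalized solution $y_s(\cdot;x)$ started from $x$ exists on $[t_0,1]$ and satisfies $(t,x,y_s(t;x))\notin\cZ$ throughout. Otherwise there would be counterexamples with $s_k\to\infty$ and $x_k\to x$. By Lemma~\ref{lem:pen}, a subsequence of them would exist on $[t_0,1]$ and converge uniformly to an elastic solution started from $x$. That solution would meet the compact set $\cZ$, contrary to Step~3.

If $V=\{0\}$, then $\Pi=0$. The curve $y_s(\cdot;0)$ starts in $\inte N$ and does not meet $\partial N$. So it lies in $N$ at $t=1$, and it meets $\cZ$, a contradiction.

Let $V\ne\{0\}$. The map $G(t,x)=\Pi y_s(t;x)$ is continuous on $[t_0,1]\times\mathbb D$, and
\[
 \Omega=\{(t,x)\in[t_0,1]\times\inte\mathbb D\mid y_s(t;x)\in\inte N\}
\]
is bounded and relatively open in $[t_0,1]\times V$. Since $\cZ$ is avoided, $G$ has no zero in $\overline\Omega\setminus\Omega$. Under these conditions, the general homotopy invariance of the Brouwer degree~\cite[Ch.~2]{Lloyd78} states that $\deg(G(t,\cdot),\Omega_t,0)$ is independent of $t$, where $\Omega_t$ is the section of $\Omega$ at $t$. At $t_0$ the map is the identity on $\Omega_{t_0}=\inte\mathbb D$, so the degree is $1$. At $t=1$ it has no zero in $\Omega_1$, so the degree is $0$. This contradiction shows that (C) implies (A).
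\end{proof}

Condition~(A) can often be checked from distances alone.

\begin{cor}\label{cor:reach}
Let $K$ have reach at least $\rho$ and pointed normal cones. If there is $\delta>0$ such that
\begin{equation}\label{eq:dist}
 \dist(\yr(t),K)\le\min\{\psi(t),\,2\rho-\psi(t)\}-\delta\quad\text{for all }t\ge0,
\end{equation}
then the conclusions of~(B) hold for this funnel. If $K$ is convex with nonempty interior, it suffices that $\dist(\yr(t),K)\le\psi(t)-\delta$ for all $t\ge0$. The existence of such a $\delta$ is also necessary for any curve $y:\Rp\to K$ to satisfy $\sup\varphi\|y-\yr\|<1$.
\end{cor}

\begin{proof}
Let $(\bar y,\bar\psi)\in\Sigma$, so that $\bar y=y+\bar\psi\nu$ with a unit vector $\nu\in N_K(y)$. By~\eqref{eq:normal}, every $x\in K$ satisfies $\|x-y-\rho\nu\|\ge\rho$. Hence
\[
 \dist(\bar y,K)\ge\rho-|\rho-\bar\psi|=\min\{\bar\psi,2\rho-\bar\psi\}.
\]
The pairs that violate this inequality form an open set $\cO$ with property~(A), and~\eqref{eq:dist} describes a funnel from $\cO$. For convex $K$, take $\rho\ge\|\psi\|_\infty$. Finally, if $y(t)\in K$ and $\varphi\|y-\yr\|\le\varepsilon<1$, then $\dist(\yr,K)\le\psi-(1-\varepsilon)\inf\psi$.
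\end{proof}

\section{Examples}

We illustrate the results with three examples. They are analytical, and no simulations are reported.

\emph{A robot with flexible joints and hard stops.} Let $y$ be the vector of link angles, confined to a box $K$ with nonempty interior. Let $f$ consist of gravity, positive definite viscous friction and a bounded disturbance. The motor angles $\vartheta$ obey
\[
 J\ddot\vartheta+D_0\dot\vartheta+F=u,\qquad F=S(\vartheta-y),
\]
with positive diagonal matrices $J$ and $S$ and any matrix $D_0$. This is~\eqref{eq:act} with $r=4$, $\eta=S\vartheta$, $q(y)=-Sy$ and $\Gamma=SJ^{-1}$. If the impacts create no energy, the plant is dissipative. Let $\dist(\yr,K)\le\psi-\delta$. By Corollary~\ref{cor:reach}, the controller keeps the error uniformly inside the funnel with bounded states and input, using only link angles and joint torques. Several joints may hit their stops at once, with any dissipative impact law.

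\emph{A round obstacle.} For $K=\{\|y\|\ge\rho\}$, we have
\[
 \Sigma=\big\{(\bar y,\psi)\ \big|\ \|\bar y\|=|\rho-\psi|\big\}.
\]
A ball is thus critical when it is about to be swallowed by the obstacle or to swallow it. The set $\cO=\inte K\times(0,\psi_0)$ satisfies~(A) exactly if $\psi_0\le2\rho$. By Theorem~\ref{thm:char}, the constant $2\rho$ in~\eqref{eq:dist} cannot be increased, even for locally Lipschitz controllers that know the model. This holds although $K$ is connected for $n\ge2$.

\emph{Coulomb friction.} Let $K$ have a $C^2$ boundary and reach at least $\rho$, and let $\yr(t)\in K$ for all $t$. For $y\in\partial K$, let $\nu$ be the unit vector in $N_K(y)$, and let $\Lambda(y)$ be the circular cone around $-\nu$ with half-angle $\arctan\mu$. Suppose that a unit vector $w=(y-\bar y)/\bar\psi$ with $\bar y\in K$ lies in $\Lambda(y)$. Then~\eqref{eq:normal} gives
\[
 \frac{\bar\psi}{\sqrt{1+\mu^2}}\le\langle\nu,\bar y-y\rangle\le\frac{\bar\psi^2}{2\rho}.
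\]
So~\eqref{eq:T} holds, and Theorem~\ref{thm:main} applies, if $\|\psi\|_\infty<2\rho/\sqrt{1+\mu^2}$. If $K$ is also convex, every funnel radius and every friction coefficient are allowed.

\section{Conclusion}

Funnel control with an input filter extends to fully actuated mechanical systems with unknown obstacles and unknown impact laws. If the contact forces lie in pointed cones, obey an energy inequality and satisfy~\eqref{eq:T}, then every solution stays uniformly inside the funnel with a bounded actuator force. No derivative is measured at any relative degree. For frictionless $C^2$ obstacles at rest, the controller works in every open family of funnels in which a locally Lipschitz controller with full knowledge can work from all initial times and positions.

The necessity result does not cover friction or corners, nor discontinuous or hybrid controllers, which may be able to decide on which side to pass an obstacle. It also remains open whether the force measurement can be dispensed with for stable actuators. Measurement noise and input constraints have not been considered.

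\begin{thebibliography}{99}

\bibitem{IRS02} A.~Ilchmann, E.~P.~Ryan, C.~J.~Sangwin, Tracking with prescribed transient behaviour, ESAIM Control Optim. Calc. Var. 7 (2002) 471--493.

\bibitem{Survey} T.~Berger, A.~Ilchmann, E.~P.~Ryan, Funnel control -- a survey, Annu. Rev. Control 60 (2025) 101024.

\bibitem{BR14} C.~P.~Bechlioulis, G.~A.~Rovithakis, A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems, Automatica 50 (2014) 1217--1226.

\bibitem{BIR21} T.~Berger, A.~Ilchmann, E.~P.~Ryan, Funnel control of nonlinear systems, Math. Control Signals Systems 33 (2021) 151--194.

\bibitem{IRT07} A.~Ilchmann, E.~P.~Ryan, P.~Townsend, Tracking with prescribed transient behavior for nonlinear systems of known relative degree, SIAM J. Control Optim. 46 (2007) 210--230.

\bibitem{Lanza22} L.~Lanza, Output feedback control with prescribed performance via funnel pre-compensator, Math. Control Signals Systems 34 (2022) 715--758.

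\bibitem{PJ26} C.~K.~Paul, P.~Jagtap, Velocity-free funnel control of Euler--Lagrange systems: an artificial-delay approach, arXiv:2611.16707 (2026).

\bibitem{GPKBV26} A.~K.~Gkesoulis, H.~E.~Psillakis, G.~C.~Karras, C.~P.~Bechlioulis, K.~P.~Valavanis, On prescribed performance differentiation and output-feedback tracking control of uncertain Euler--Lagrange systems, arXiv:2611.35947 (2026).

\bibitem{SB26} J.~Schaa, T.~Berger, Funnel control with input filter for nonlinear systems of higher relative degree, arXiv:2605.19777 (2026).

\bibitem{BNO97} B.~Brogliato, S.-I.~Niculescu, P.~Orhant, On the control of finite-dimensional mechanical systems with unilateral constraints, IEEE Trans. Automat. Control 42 (1997) 200--215.

\bibitem{MB10} I.-C.~Mor\u{a}rescu, B.~Brogliato, Trajectory tracking control of multiconstraint complementarity Lagrangian systems, IEEE Trans. Automat. Control 55 (2010) 1300--1313.

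\bibitem{FTZ13} F.~Forni, A.~R.~Teel, L.~Zaccarian, Follow the bouncing ball: global results on tracking and state estimation with impacts, IEEE Trans. Automat. Control 58 (2013) 1470--1485.

\bibitem{BWHN13} J.~J.~B.~Biemond, N.~van de Wouw, W.~P.~M.~H.~Heemels, H.~Nijmeijer, Tracking control for hybrid systems with state-triggered jumps, IEEE Trans. Automat. Control 58 (2013) 876--890.

\bibitem{BDR12} C.~P.~Bechlioulis, Z.~Doulgeri, G.~A.~Rovithakis, Guaranteeing prescribed performance and contact maintenance via an approximation free robot force/position controller, Automatica 48 (2012) 360--365.

\bibitem{BN93} H.~Berghuis, H.~Nijmeijer, Global regulation of robots using only position measurements, Systems Control Lett. 21 (1993) 289--293.

\bibitem{HR26} A.~Hastir, T.~Reis, Prescribed-performance position tracking for infinite-dimensional passive systems, arXiv:2608.10940 (2026).

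\bibitem{Stewart00} D.~E.~Stewart, Rigid-body dynamics with friction and impact, SIAM Rev. 42 (2000) 3--39.

\bibitem{Schatzman78} M.~Schatzman, A class of nonlinear differential equations of second order in time, Nonlinear Anal. 2 (1978) 355--373.

\bibitem{KR90} D.~E.~Koditschek, E.~Rimon, Robot navigation functions on manifolds with boundary, Adv. Appl. Math. 11 (1990) 412--442.

\bibitem{Moreau88} J.~J.~Moreau, Unilateral contact and dry friction in finite freedom dynamics, in: Nonsmooth Mechanics and Applications, CISM Courses and Lectures 302, Springer, Vienna, 1988, pp.~1--82.

\bibitem{Federer59} H.~Federer, Curvature measures, Trans. Amer. Math. Soc. 93 (1959) 418--491.

\bibitem{Lloyd78} N.~G.~Lloyd, Degree Theory, Cambridge University Press, Cambridge, 1978.

\end{thebibliography}
\end{document}
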